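\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{A Short Convergence Proof for Joint Access Point Selection and Power Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cognitive radio network whose access points (APs) use disjoint sets of channels, each user must pick an AP and divide its power among the channels of that AP. The JASPA algorithm of Hong, Garcia and Barrera alternates between these two tasks. The $N$ users first reach an exact power equilibrium $\bp^*(\ba)$ for the current association $\ba$, and each user then draws its next AP from its last $M$ best replies. The main theorem of those authors is that, for $M\ge N$, the algorithm converges with probability 1 to an equilibrium of the joint game.

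In this work we give a short, self-contained proof of that theorem. We exhibit one finite pattern of memory draws that brings the algorithm to an equilibrium from every state and leaves it there permanently. The pattern is verified by the pigeonhole principle, and it eventually occurs because the draws are independent. We also allow the power equilibrium to be chosen afresh in every iteration. For $M\ge N$ the association still converges with probability 1, and all sufficiently late iterates are equilibria, although the powers need not converge.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Related Work}
When several APs serve a cognitive radio network, the choice of an AP and the choice of transmit powers affect each other. The best AP for a cognitive user (CU) depends on the interference there, which in turn depends on the choices of all the other CUs. Hong, Garcia and Barrera \cite{HGB} model this situation as a non-cooperative game, and call its pure Nash equilibria (NE) {\it joint equilibrium profiles} (JEPs). They introduce the Joint Access point Selection and Power Allocation (JASPA) algorithm, and prove that it converges to a JEP with probability 1 if the memory length $M$ is at least the number $N$ of CUs \cite[Theorem 2]{HGB}. Longer treatments appear in \cite{HGB2} and \cite{HGBW}.

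The difficulty is that the CUs move {\it simultaneously}. A profitable move by one CU raises a potential function, but several moves at once may lower it. Moreover, a CU cannot always wait for the others. Its memory holds its past replies and not its past actions, so its current AP may drop out of the memory.

The proof in \cite{HGB} has two stages. The first is a proposition, whose proof is deferred to an extended version, that one of the associations visited infinitely often is an equilibrium. The second estimates conditional probabilities along the visits to equilibria, to show that the algorithm is eventually trapped. Hong and Garcia \cite[Theorem 4]{HG} follow the same plan for this memory rule in a downlink network. In their first stage they construct, step by step, a path of positive probability to an equilibrium, on which one user reads its newest reply while the others read older ones.

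We owe this way of producing unilateral moves to that work. The general method of steering a finite-memory process by favorable samples goes back to Young's adaptive play \cite{Young}. Our potential argument is also standard: see \cite{MS} for potential games and improvement paths, \cite{Neyman} for smooth concave potentials, and \cite{Perlaza} for the logarithmic potential in base station selection and sharing.

\subsection{Contributions and Organization of This Work}
Our observation is that the favorable samples can be {\it written down in advance}: at time $t$, CU $i$ reads the reply of age $(t-i)\bmod N$. As long as this happens, the CUs update one at a time in cyclic order. If it happens for long enough, the pigeonhole principle gives $M+1$ consecutive equal associations. This one fact shows both that an equilibrium has been reached and that the memories contain nothing else.

The two stages thus become one. We need no set of recurrent profiles, no path adapted to the state, and no conditional probabilities. The only fact from probability is that independent trials with a fixed positive chance of success eventually succeed. The proof covers every $M\ge N$, all channel gains and all starting points. As in \cite{HGB}, the power step is taken to return an exact equilibrium $\bp^*(\ba)$ for the association $\ba$. No lemma of \cite{HGB} is assumed.

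Section \ref{secModel} describes the game, and Section \ref{secJEP} proves the one lemma that we need. Section \ref{secAlg} states the algorithm and proves the main theorem. Section \ref{secExt}, which the main proof does not use, treats a power step that may return different equilibria for the same association. Section \ref{secConc} concludes.

\section{Problem Statement and System Model}\label{secModel}
\subsection{The Network}
The network is that of \cite{HGB}, with CUs $\cN=\{1,\dots,N\}$ and APs $\cW=\{1,\dots,W\}$. AP $w$ owns a finite set $\cK_w$ of channels. These sets are disjoint, and $\cK$ is their union. Since a channel determines its AP, we may write $g_i(k)\ge 0$ for the power gain of CU $i$ on channel $k$, and $n(k)>0$ for the noise power.

An {\it association profile} $\ba\in\cW^N$ attaches CU $i$ to AP $\ba(i)$. We write $(w,\ba_{-i})$ for $\ba$ with its $i$th entry replaced by $w$, and use the same notation for other profiles.

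\subsection{The Non-Cooperative Game}
We extend every power vector by zeros to all of $\cK$. At AP $w$, CU $i$ with power budget $\bar p_i$ then chooses from the compact convex set
\[
\cF_{i,w}\triangleq\Big\{\bx\in\mathbb{R}_{\ge0}^{\cK}:\sum_k x(k)\le\bar p_i,\ \bx=0\text{ off }\cK_w\Big\}.
\]
Let $\cF^{\ba}\triangleq\prod_i\cF_{i,\ba(i)}$. Under a power profile $\bp\in\cF^{\ba}$, the rate of CU $i$ is
\[
R_i(\bp)\triangleq\sum_{k\in\cK}\log\Big(1+\frac{g_i(k)p_i(k)}{n(k)+\sum_{j\ne i}g_j(k)p_j(k)}\Big).
\]
The best rate that AP $w$ offers to CU $i$, with the other powers held fixed, is
\[
r_i(w;\bp)\triangleq\max_{\bx\in\cF_{i,w}}R_i(\bx,\bp_{-i}).
\]

CU $i$ is {\it content} at $(\ba,\bp)$ if $r_i(w;\bp)\le R_i(\bp)$ for every $w\in\cW$. The pair $(\ba,\bp)$ is a {\it JEP} if every CU is content. The set of {\it NE power profiles} for a fixed association is
\[
\cE(\ba)\triangleq\{\bp\in\cF^{\ba}: r_i(\ba(i);\bp)=R_i(\bp)\ \ \forall\, i\in\cN\}.
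\]

\section{Properties of the JEP}\label{secJEP}
In this section we show that a profitable change of AP by a single CU raises a function of the association alone.

\begin{definition}
The {\it potential} and the {\it equilibrium potential} are
\begin{align*}
P(\bp)&\triangleq\sum_{k\in\cK}\log\Big(n(k)+\sum_{j\in\cN}g_j(k)p_j(k)\Big),\\
\bar P(\ba)&\triangleq\max_{\bp\in\cF^{\ba}}P(\bp).
\end{align*}
\end{definition}

The function $P$ is smooth and concave. Since $R_i(\bp)=P(\bp)-P(\mathbf{0},\bp_{-i})$, every $\bx\ge0$ satisfies
\begin{equation}\label{eqPot}
R_i(\bx,\bp_{-i})-R_i(\bp)=P(\bx,\bp_{-i})-P(\bp).
\end{equation}
Because of the extension by zeros, this identity covers changes of AP as well as changes of power.

\begin{lemma}\label{lemUp}
{\it If $\bp\in\cE(\ba)$ and $r_i(w;\bp)>R_i(\bp)$, then $\bar P(w,\ba_{-i})>\bar P(\ba)$.}
\end{lemma}
\begin{IEEEproof}
By \eqref{eqPot}, each $\bp_j$ maximizes $P(\cdot,\bp_{-j})$ on the convex set $\cF_{j,\ba(j)}$. Hence $\nabla_jP(\bp)\cdot(\bq_j-\bp_j)\le0$ for all $\bq\in\cF^{\ba}$. Summing over $j$ and using concavity gives $P(\bq)\le P(\bp)$, so $P(\bp)=\bar P(\ba)$. If $\bx\in\cF_{i,w}$ attains $r_i(w;\bp)$, then \eqref{eqPot} yields
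\[
\bar P(w,\ba_{-i})\ge P(\bx,\bp_{-i})>P(\bp)=\bar P(\ba),
\]
as claimed.
\end{IEEEproof}

The existence theorem \cite[Theorem 1]{HGB} follows at once.

\begin{theorem}\label{thmExist}
{\it Every $\cE(\ba)$ is nonempty. If $\ba$ maximizes $\bar P$ and $\bp\in\cE(\ba)$, then $(\ba,\bp)$ is a JEP.}
\end{theorem}
\begin{IEEEproof}
By \eqref{eqPot}, a maximizer of $P$ on $\cF^{\ba}$ lies in $\cE(\ba)$. If some CU were not content at $(\ba,\bp)$, Lemma \ref{lemUp} would give a larger value of $\bar P$.
\end{IEEEproof}

\section{The JASPA Algorithm and Its Convergence}\label{secAlg}
\subsection{The Algorithm}
As in \cite{HGB}, $\bp^*(\ba)\in\cE(\ba)$ denotes the NE power profile that the CUs compute under association $\ba$. It may be any selection from $\cE(\ba)$. In \cite{HGB} it is found by iterative water-filling, but the method of computation plays no role in the theorem. The algorithm runs as follows.

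1) {\bf Initialization}: Set $t=0$ and take any $\ba^0$.

2) {\bf Power Step}: Set $\bp^t=\bp^*(\ba^t)$.

3) {\bf Best Replies}: If CU $i$ is content at $(\ba^t,\bp^t)$, it records $\bb^{t+1}(i)=\ba^t(i)$. Otherwise it records as $\bb^{t+1}(i)$ an AP that maximizes $r_i(\cdot\,;\bp^t)$, breaking ties at random.

4) {\bf Sampling}: Each CU $i$ draws an {\it age} $\ell_i^{t+1}$ uniformly from $\{0,\dots,M-1\}$, independently of the other CUs and of the past, and sets
\begin{equation}\label{eqSample}
\ba^{t+1}(i)=\bb^{\,t+1-\ell_i^{t+1}}(i),
\end{equation}
where $\bb^s\triangleq\bb^1$ for $s<1$.

5) {\bf Continue}: Increase $t$ by one and return to Step 2).

\begin{remark}
In \cite{HGB}, Step 4) is expressed through a probability vector $\boldsymbol{\beta}_i^{t+1}$. This is the empirical distribution of the last $M$ replies of CU $i$, padded at the start with copies of the first reply.\footnote{The recursion printed in \cite{HGB} discards the reply with index $t-M$. For the memory of length $M$ described in its text, this index should read $t+1-M$.} Sampling from that vector is the same as \eqref{eqSample}. We draw the age in place of the AP because the law of the age does not depend on the state.
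\end{remark}

Since $\bp^t\in\cE(\ba^t)$, no CU can gain at its current AP. Step 3) and Lemma \ref{lemUp} therefore give the only two properties of the game that we shall use.

\smallskip
\noindent{\bf P-1)} $\bb^{t+1}(i)=\ba^t(i)$ if and only if CU $i$ is content at $(\ba^t,\bp^t)$.

\noindent{\bf P-2)} If $\bb^{t+1}(i)\ne\ba^t(i)$, then $\bar P(\bb^{t+1}(i),\ba^t_{-i})>\bar P(\ba^t)$.

\subsection{Global Convergence}
We now prove \cite[Theorem 2]{HGB}.

\begin{theorem}\label{thmMain}
{\it Let $M\ge N$. With probability 1, there is a JEP $(\ba^*,\bp^*(\ba^*))$ such that $(\ba^t,\bp^*(\ba^t))=(\ba^*,\bp^*(\ba^*))$ for all sufficiently large $t$.}
\end{theorem}
\begin{IEEEproof}
Cut the times $1,2,\dots$ into consecutive blocks of length $L\triangleq MW^N+1$. Call a block {\it cyclic} if
\begin{equation}\label{eqCyclic}
\ell_i^t=(t-i)\bmod N
\end{equation}
for every CU $i$ and every time $t$ in the block. These ages are available because $M\ge N$. The blocks are cyclic independently, each with probability $M^{-NL}$, so with probability 1 some block is cyclic. Fix such a block.

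Let $t$ and $t+1$ lie in the block. The CU $i$ with $i\equiv t+1\pmod N$ has age $0$ at time $t+1$, so $\ba^{t+1}(i)=\bb^{t+1}(i)$. We call this its {\it turn}. The age of every other CU grows by one, so it reads the same reply as before and stays where it is. By P-2), every change of association within the block strictly increases $\bar P$. Hence an association that has been left does not return within the block.

There are $W^N$ associations, so one of them, say $\ba^*$, occurs at least $M+1$ times in the block. Its occurrences are consecutive, so for some $s$,
\[
\ba^s=\ba^{s+1}=\dots=\ba^{s+M}=\ba^*.
\]
Since $M\ge N$, every CU has a turn among the times $s+1,\dots,s+M$, and it does not move on that turn. By P-1), every CU is content at $(\ba^*,\bp^*(\ba^*))$, so this pair is a JEP.

By P-1) again, the reply to $\ba^*$ is always $\ba^*$. In particular $\bb^{s+1}=\dots=\bb^{s+M+1}=\ba^*$, so the memories hold only $\ba^*$. From then on, whatever ages are drawn, the CUs play $\ba^*$ and record $\ba^*$ again.
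\end{IEEEproof}

\begin{remark}
For $N=3$, the pattern \eqref{eqCyclic} reads
\begin{align*}
\ba^3&=(\bb^1(1),\bb^2(2),\bb^3(3)),\\
\ba^4&=(\bb^4(1),\bb^2(2),\bb^3(3)),\\
\ba^5&=(\bb^4(1),\bb^5(2),\bb^3(3)).
\end{align*}
Each CU uses one reply for $N$ iterations in a row. This is the reason for the hypothesis $M\ge N$.
\end{remark}

\begin{remark}
Let $\tau$ be the time from which the iterates remain at the JEP. The proof shows that $\Pr(\tau>mL)\le(1-M^{-NL})^m$ for every integer $m\ge1$. This bound is very crude, but it does not depend on the gains, the noise powers or the budgets.
\end{remark}

\section{An Extension to Varying Power Equilibria}\label{secExt}
For generic gains the power equilibrium is unique \cite{MBMS}, but in general $\cE(\ba)$ may contain many points. An implementation might then return different points on different visits to $\ba$, and the powers need not converge. For example, take one AP, two channels and two CUs, with all gains, noise powers and budgets equal to 1. The profile $\bp_1=(x,1-x)$, $\bp_2=(1-x,x)$ maximizes $P$ for every $x\in[0,1]$, and the power step could alternate between $x=0$ and $x=1$.

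The rest of Theorem \ref{thmMain} remains true in this setting. A CU may now be content on its turn but not at other times, so we replace the cyclic order by a queue. Let $\cH_t$ be the $\sigma$-field of everything that happens before the ages $\ell_i^t$ are drawn, including the replies $\bb^t$. We use L\'evy's zero--one law \cite[Ch.~14]{Williams}: if $C$ belongs to the $\sigma$-field generated by an increasing sequence $(\cH_s)$, then $\Pr(C\mid\cH_s)\to\mathbf{1}_C$ almost surely.

\begin{theorem}\label{thmExt}
{\it Let $M\ge N$, and let Step 2) return any $\bp^t\in\cE(\ba^t)$, possibly at random and depending on the past. With probability 1, $\ba^t$ is eventually constant and $(\ba^t,\bp^t)$ is a JEP for all sufficiently large $t$.}
\end{theorem}
\begin{IEEEproof}
Properties P-1) and P-2) still hold. Let $C$ be the event in the statement. Fix $s\ge1$, place the CUs in a queue, and define $\cH_t$-measurable {\it targets} $\bc^t$ as follows. Put $\bc^s=\bb^s$. For $t>s$, put $\bc^t=\ba^{t-1}$ if $\bb^t=\ba^{t-1}$. Otherwise take the first CU $i$ in the queue with $\bb^t(i)\ne\ba^{t-1}(i)$, put $\bc^t=(\bb^t(i),\ba^{t-1}_{-i})$, and send $i$ to the back. Call the times of this last kind, together with $s$, {\it active}. Let $G_t$ be the event that $\ba^v=\bc^v$ for all $s\le v<t$.

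We first show that, on $G_t$, the target $\bc^t$ can be drawn. For a CU $i$, let $u$ be the last time in $[s,t]$ with $\bc^u(i)=\bb^u(i)$. At each time in $(u,t]$, CU $i$ wanted to move but was passed over, so a CU ahead of it went to the back. Hence $t-u\le N-1$, and $\bc^t(i)=\bb^u(i)$ is still in its memory. Thus $\Pr(\ba^t=\bc^t\mid\cH_t)\ge M^{-N}$ on $G_t$.

Call $t\ge s$ {\it risky} if $G_t$ holds and one of $t-M+1,\dots,t$ is active. If $G_t$ holds and $t$ is not risky, then the last $M$ replies all equal $\bc^t$, so $\ba^t=\bc^t$ surely. By P-2), as long as the targets are met, $\bar P(\bc^t)$ increases strictly at each active time after $s$ and is otherwise unchanged. On $G_t$ there are therefore at most $W^N$ active times in $[s,t]$, so there are at most $MW^N$ risky times in all.

Whether $t$ is risky is determined by $\cH_t$. Conditioning successively at the risky times gives
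\[
\Pr\Big(\bigcap_{t\ge s}G_t\,\Big|\,\cH_s\Big)\ge\delta\triangleq M^{-NMW^N}.
\]
On this intersection only finitely many times are active, so $\ba^t=\bb^t=\ba^{t-1}$ for all large $t$, and $C$ holds by P-1). Hence $\Pr(C\mid\cH_s)\ge\delta>0$ for every $s$, and L\'evy's law gives $\Pr(C)=1$.
\end{IEEEproof}

If the power step keeps the previous powers whenever the association is unchanged, Theorem \ref{thmExt} shows that the powers are eventually constant too.

\section{Conclusion}\label{secConc}
We have proved the convergence of JASPA for $M\ge N$ from one potential inequality and one fixed pattern of memory draws. The pattern makes the CUs update in cyclic order, and the pigeonhole principle then yields an equilibrium that the algorithm cannot leave. The argument uses the game only through P-1) and P-2), so it applies unchanged when a CU that is not content records any strictly better AP. It does not address memories shorter than $N$, or the variants in \cite{HGB} that do not wait for a power equilibrium.

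\end{document}
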